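# The tightest transformed αBB underestimator of a general C² function over an arbitrary box

Claude

*Autonomous unpublished manuscript*

**Abstract** We study underestimators obtained by applying an increasing $C^2$ transformation to a $C^2$ function $f$, relaxing the result with αBB, and transforming back. Kazazakis and Adjiman stated that their μ-subenergy transformation makes the maximum separation distance arbitrarily small on sub-optimal boxes. We show that this fails whenever $f$ is non-convex on the box, and we replace it by an optimal result. On any box, and for any fixed perturbation with negative definite Hessian, we identify the pointwise supremum of all transformed underestimators. It is quasiconvex, and its minimum is exactly the minimum of $f$. A backward recursion over the values of $f$ produces rigorous relaxations from interval enclosures, without exact eigenvalues. As the enclosures are refined, the resulting underestimators converge pointwise to the supremum, and their separation distances converge to the best value that transformations allow. We also give a necessary and sufficient condition for this value to be zero. In one variable, the condition is that every stationary point is a global minimizer.

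**Keywords** αBB · Underestimator · Subenergy · Convex transformability · Interval arithmetic

## 1 Introduction

We consider the problem

$$P:\quad \min_{x\in X} f(x),$$

where $X=[x^L,x^U]\subset\mathbb R^N$ is a box and $f$ is a general $C^2$ function. A branch-and-bound algorithm for $P$ needs a valid lower bound on every node, and usually obtains it from a convex relaxation. Tighter relaxations allow nodes to be discarded earlier.

When $f$ has no special structure, a standard choice is the αBB underestimator [1,3],

$$f(x)-q_\alpha(x),\qquad q_\alpha(x)=\sum_{i=1}^N\alpha_i(x_i-x_i^L)(x_i^U-x_i), \tag{1}$$

with $\alpha\ge0$ large enough to make this function convex.

Most refinements of αBB concern the perturbation $q_\alpha$. Akrotirianakis and Floudas [2] used exponentials, Meyer and Floudas [14] used splines, and Skjäl et al. [18] added non-diagonal terms. Gounaris and Floudas [8] applied αBB piecewise and recovered univariate convex envelopes. Hladík [9] studied the scaling used to calculate $\alpha$, and Zerrouki and Ouanes [19] proposed a further convex underestimator that is tighter than the classical one. Recently, Kumar and Bajaj [13] obtained third-order convergence on shrinking boxes with a non-convex cubic underestimator.

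Kazazakis and Adjiman [11] changed the function being relaxed instead. They apply αBB to $\varphi\circ f$, where $\varphi$ is a variant of the subenergy transformation of Cetin et al. [4], and map the result back through $\varphi^{-1}$. Their main result [11, Theorem 8] concerns domains on which $f$ exceeds the incumbent value, and assumes exact eigenvalue bounds. It asserts that the maximum separation distance from $f$ can then be made arbitrarily small. They leave open the design of other transformations, and the problem of improving on classical αBB when the parameters must be calculated rigorously.

Transformations that make $\varphi\circ f$ convex without any perturbation have a long history. The second-order condition on level sets goes back to Fenchel [7]; see also [5,10,16,17]. Debreu [6] proved the existence of least concave representations of concavifiable preferences, and Khajavirad et al. [12] used convex transformability to tighten factorable relaxations. We take the Hessian condition and the idea of an extremal transformation from this literature. Convex transformability requires $f$ to be quasiconvex, whereas with a perturbation the question of the best transformation arises for every $C^2$ function.

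This paper answers that question. Its results are as follows.

1. Theorem 8 of [11] is false for every $f$ that is non-convex on the sub-optimal box. With exact eigenvalues, the subenergy lower bound does converge to $\min f$, but the separation distance tends to $\max f-\min f$ (Theorem 1).
2. Our main result (Theorem 2) holds on every box, sub-optimal or not, and for every fixed perturbation with negative definite Hessian. One function of one variable determines the supremum of all transformed underestimators at all points simultaneously. This supremum has the exact minimum, and it is the limit of underestimators calculated rigorously from convergent enclosures.
3. There is a threshold value of $f$ above which the supremum equals $f$. Arbitrary tightness is possible, for some choice of transformation and $\alpha$, exactly when the threshold is $\min f$ (Theorem 3).
4. If a better curvature bound is known at low values of $f$ than on the whole box, a closed-form transformation gives a rigorous convex underestimator that dominates classical αBB with uniform $\alpha$ (Theorem 4).

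Optimality is always meant within the class of transformed underestimators. We make no claim about running time: convergence requires fine subdivisions, whose size is in general exponential in $N$.

Section 2 introduces the class and examines the subenergy transformation. Section 3 defines the optimal weight function and the recursion that approximates it. Section 4 contains the main results, Sect. 5 gives examples, and Sect. 6 concludes.

## 2 Transformed αBB underestimators

### 2.1 Preliminaries

Throughout, $x_i^L<x_i^U$ for all $i$, and $f$ is non-constant on $X$ and $C^2$ on a neighbourhood of $X$. We write

$$g=\nabla f,\quad H=\nabla^2f,\quad m=\min_Xf,\quad M=\max_Xf,\quad G=\max_X\|g\|,\quad D=\|x^U-x^L\|.$$

Norms are Euclidean or spectral, and $\succeq$ is the positive semidefinite order.

A *perturbation* is a $C^2$ function $q$ with $q\ge0$ on $X$. We put $A(x)=-\nabla^2q(x)$, and call $q$ *strict* if $A\succ0$ on $X$. The quadratic $q_\alpha$ is strict when all $\alpha_i>0$, and so is the exponential perturbation of [2] with positive parameters.

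**Definition 1** A *transformation* is a $C^2$ function $\varphi:\mathbb R\to\mathbb R$ with $\varphi'>0$ and $\varphi(t)\to-\infty$ as $t\to-\infty$. The pair $(\varphi,q)$ is *valid* if $L=\varphi\circ f-q$ is convex on $X$. Its *transformed underestimator* and *separation distance* are

$$U=\varphi^{-1}\circ L,\qquad d=\max_X(f-U).$$

Clearly $U\le f$. The sets $\{U\le t\}=\{L\le\varphi(t)\}$ are convex, so $U$ is quasiconvex. The lower bound $\min U=\varphi^{-1}(\min L)$ requires the solution of one convex problem. If $\varphi$ is concave, then $\varphi^{-1}$ is convex and increasing, so $U$ is itself convex. Classical αBB is the case $\varphi(t)=t$, $q=q_\alpha$.

### 2.2 Motivation

The μ-subenergy transformation of [11] is

$$\varphi_\mu(t)=-\ln\big(1+e^{-\mu(t-f^*)}\big),\qquad \mu>0,$$

and the box is *sub-optimal* if $f^*<m$.

**Theorem 1** *Let $f^*<m$. For each $\mu>0$, choose any $\alpha\ge0$ such that $(\varphi_\mu,q_\alpha)$ is valid. Denote the transformed underestimator by $U_\mu$ and its separation distance by $d_\mu$.*

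1. *If $f$ is not convex on $X$, then $\inf_{\mu>0}d_\mu>0$.*
2. *For $\mu\ge1$, we have $d_\mu\ge M-m-(GD+\ln 2\mu)/\mu$.*
3. *If every $\alpha_i$ has the exact value $\max\{0,-\frac12\min_X\lambda_{\min}(\nabla^2(\varphi_\mu\circ f))\}$, then as $\mu\to\infty$,*

$$0\le m-\min_XU_\mu=O\!\left(\frac{\ln\mu}{\mu}\right),\qquad d_\mu\to M-m.$$

*Proof* (1) There are $x,y\in X$ and $\theta\in(0,1)$ such that

$$f(\theta x+(1-\theta)y)-\theta f(x)-(1-\theta)f(y)>0.$$

Since $\varphi_\mu$ is concave, $U_\mu$ is a convex underestimator of $f$. Hence $d_\mu$ is at least this positive number.

(2) Put $z=e^{-\mu(m-f^*)}\le1$. Let $x^m$ be a minimizer and $x^M$ a maximizer of $f$, and let $x=\mu^{-1}x^m+(1-\mu^{-1})x^M$. The function $-L$ is positive and concave, and $-L(x^m)\ge\ln(1+z)\ge z/2$. Therefore

$$e^{-\mu(U_\mu(x)-f^*)}=e^{-L(x)}-1\ge-L(x)\ge\frac z{2\mu}.$$

Thus $U_\mu(x)\le m+(\ln2\mu)/\mu$, while $f(x)\ge M-GD/\mu$.

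(3) Let $\Lambda=\max_X\|H\|$. For $t\ge m$ we have $\varphi_\mu'\le\mu z$ and $\varphi_\mu''\ge-\mu\varphi_\mu'$. Hence $\alpha_i\le\mu z(\Lambda+\mu G^2)/2$, and

$$q_\alpha\le zB,\qquad B=\mu(\Lambda+\mu G^2)D^2/8.$$

For large $\mu$ we have $zB\le1$, so $e^{zB}\le1+2zB$ and

$$e^{-\mu(U_\mu-f^*)}\le(1+z)e^{zB}-1\le z(1+4B).$$

This gives $U_\mu\ge m-\ln(1+4B)/\mu$. Together with (2), it proves both assertions. □

**Remark 1** The proof of [11, Theorem 8] uses $L-\varphi_\mu\circ f\to0$ to conclude, in its Eq. (33), that $(e^{-L}-1)/(e^{-\varphi_\mu\circ f}-1)\to1$. The numerator and denominator both tend to zero, so this does not follow. Part (3) shows that the conclusion of [11] about fathoming sub-optimal boxes is nevertheless correct.

## 3 The optimal weight function

In Sects. 3, 4.1 and 4.2, $q$ is a fixed strict perturbation unless stated otherwise. Its scale is immaterial, because multiplying both $\varphi$ and $q$ by a positive number leaves $U$ unchanged.

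### 3.1 Properties of admissible weights

Write $w=\varphi'$. The pair $(\varphi,q)$ is valid exactly when

$$w(f(x))\,H(x)+w'(f(x))\,g(x)g(x)^T+A(x)\succeq0\qquad(x\in X), \tag{2}$$

and $U$ is determined by $\int_{U(x)}^{f(x)}w=q(x)$. Thus validity is a linear condition on $w$, and increasing $w$ tightens $U$ at all points at once. For calculations it is convenient to allow upward jumps.

**Definition 2** A *weight* is a positive function $w$ on $\mathbb R$ with $\int_{-\infty}^mw=\infty$ and the following structure. Finitely many break points divide $\mathbb R$ into closed intervals $J$. In the interior of each $J$, the function $w$ agrees with a positive function $w_J\in C^1(J)$. At each break point, $w(t)=w(t-)\le w(t+)$.

The weight is *admissible* if each $w_J$ satisfies (2) at every $x$ with $f(x)\in J$. It is *smooth* if it has no break points.

The smooth admissible weights are precisely the derivatives of the transformations that are valid with $q$. Small positive constants are admissible.

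For any Borel function $w:\mathbb R\to[0,\infty]$ with $\int_{-\infty}^mw=\infty$, define

$$U[w](x)=\min\Big\{s\le f(x):\ \int_s^{f(x)}w\le q(x)\Big\}.$$

The minimum exists by monotone convergence. The function $U[w]$ is non-decreasing in $w$, and for $s\le f(x)$,

$$s<U[w](x)\iff\int_s^{f(x)}w>q(x). \tag{3}$$

If $w$ is a weight with primitive $\varphi$, then $U[w]=\varphi^{-1}\circ(\varphi\circ f-q)$.

**Definition 3** The *optimal weight* and the *optimal underestimator* are

$$w^*(t)=\sup\{v(t):v\text{ is a smooth admissible weight}\},\qquad U^*=U[w^*].$$

The function $w^*$ is lower semicontinuous, with values in $(0,\infty]$. It is infinite outside $[m,M]$, where (2) imposes no condition.

**Lemma 1** *Let $w$ be an admissible weight with primitive $\varphi$. There are smooth admissible weights $v_n$ such that $v_n\to w$ in $L^1$ on bounded intervals and $U[v_n]\to U[w]$ uniformly on $X$. Moreover, $\varphi\circ f-q$ is convex.*

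*Proof* Fix $\theta\in(0,1)$. For $x\in X$ and $\tau\in J$, put

$$E_J(x,\tau)=\theta w_J(\tau)H(x)+\theta w_J'(\tau)g(x)g(x)^T+A(x).$$

If $\tau=f(x)$, then $E_J\succeq(1-\theta)A(x)\succ0$. There is therefore an $\eta>0$ such that $E_J(x,\tau)\succeq0$ for all $J$, $x\in X$ and $\tau\in J$ with $|\tau-f(x)|\le\eta$. Otherwise, a convergent subsequence of counterexamples would contradict the strict inequality.

Let $\rho$ be a smooth probability density supported in $[-\eta,\eta]$, and let $v=\theta\,\rho*w$. This is a smooth weight. Its derivative is the convolution of $\theta\rho$ with the piecewise derivative of $w$, plus non-negative terms from the upward jumps. Hence, at every $x\in X$,

$$v(f)H+v'(f)gg^T+A\succeq\sum_J\int_J\rho(f(x)-\tau)E_J(x,\tau)\,d\tau\succeq0.$$

So $v$ is admissible. Letting $\theta\to1$ and $\eta\to0$ gives the $L^1$ convergence.

Suitably normalized primitives of the $v_n$ then converge to $\varphi$ uniformly on bounded intervals. Thus $\varphi\circ f-q$ is a limit of convex functions. Finally, $w$ is bounded away from zero on bounded intervals. For any $\epsilon>0$ and all large $n$, it follows that

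$$\int_{U[w](x)+\epsilon}^{f(x)}v_n<q(x)<\int_{U[w](x)-\epsilon}^{f(x)}v_n\qquad(x\in X),$$

where the integrals are oriented. Hence $|U[v_n]-U[w]|\le\epsilon$. □

### 3.2 Calculation of weights with interval arithmetic

Cover $X$ by finitely many sub-boxes $Y\subseteq X$. For each $Y$, suppose that we have a closed interval $F_Y$, a vector $g_Y$, a number $r_Y\ge0$ and symmetric matrices $H_Y,A_Y$ such that, for all $x\in Y$,

$$f(x)\in F_Y,\quad\|g(x)g(x)^T-g_Yg_Y^T\|\le r_Y,\quad H(x)\succeq H_Y,\quad A(x)\succeq A_Y\succ0. \tag{4}$$

Interval arithmetic supplies such data. For example, $H_Y$ may be the midpoint of an interval Hessian minus $\|R\|I$, where $R$ is its radius matrix. If $\|g-g_Y\|\le\rho$ on $Y$, one may take $r_Y=\rho(2\|g_Y\|+\rho)$. For $q=q_\alpha$, one may take $A_Y=2\operatorname{diag}(\alpha)$.

Choose levels $t_j=t_0+jh$, $j=0,\dots,n$, with every $F_Y\subset(t_1,t_n)$. Choose also a cap $K>0$. Let $c\in(0,K]$ be any number such that

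$$cH_Y+A_Y\succeq0\quad\text{for all }Y. \tag{5}$$

Thus $f-q/c$ is an untransformed convex underestimator certified by the same data.

For $0\le j<n$, let $C_j$ be the set of pairs $(a,s)\in\mathbb R^2$ such that

$$aH_Y+s\,g_Yg_Y^T-|s|\,r_YI+A_Y\succeq0\quad\text{whenever }F_Y\cap[t_j,t_{j+1}]\ne\emptyset. \tag{6}$$

Each condition in (6) is equivalent to two linear matrix inequalities, so $C_j$ is closed and convex.

**The recursion.** Set $a_n=K$. For $j=n-1,\dots,0$, consider the pairs $(a,b)$ satisfying

$$0\le a\le K,\quad0\le b\le a_{j+1},\quad\Big(a,\frac{b-a}h\Big)\in C_j,\quad\Big(b,\frac{b-a}h\Big)\in C_j. \tag{7}$$

Let $(a_j,b_j)$ be the pair that maximizes first $a$ and then $b$. Define $w$ to be affine between $t_j$ and $t_{j+1}$, with limits $a_j$ and $b_j$ at these two ends. Put $w=K$ outside $[t_0,t_n]$.

Each step solves semidefinite problems in two scalar variables. The sub-boxes are used only to calculate $w$; the result is a single relaxation over all of $X$.

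**Lemma 2** *The recursion is well defined, and $w$ is an admissible weight. On $(t_j,t_{j+1}]$ it satisfies $w\ge\min(a_j,a_{j+1})\ge c$.*

*Proof* The feasible set of (7) is compact. If $a_{j+1}\ge c$, it contains $(c,c)$ by (5). By induction, every step is defined and $a_j\ge c$.

Put $s_j=(b_j-a_j)/h$ and $b'=\min(a_j,a_{j+1})$. Suppose that $b_j<b'$. Then $s_j<s'\le0$, where $s'=(b'-a_j)/h$. Convexity of $C_j$ gives $(b',s_j)\in C_j$. For $s\le0$, the matrix in (6) equals

$$aH_Y+s(g_Yg_Y^T+r_YI)+A_Y,$$

which is non-decreasing in $s$. Hence $(a_j,s')$ and $(b',s')$ belong to $C_j$, contradicting the maximality of $b_j$. This proves the lower bound on $w$.

The jumps at $t_1,\dots,t_n$ are upward because $b_j\le a_{j+1}$. There is no jump at $t_0$, since $C_0=\mathbb R^2$ gives $a_0=K$. The two unbounded pieces contain no value of $f$.

Finally, let $x\in Y$ and $f(x)\in J=[t_j,t_{j+1}]$. Then $F_Y$ meets $J$, and $(w_J(f(x)),s_j)\in C_j$ by convexity. By (4), the matrix in (2) dominates the corresponding matrix in (6). So (2) holds. □

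Let $\delta$ be the largest of the numbers

$$\operatorname{length}(F_Y),\qquad r_Y,\qquad\max_Y\|H-H_Y\|,\qquad\max_Y\|A-A_Y\|$$

over all $Y$. We call a sequence of data sets *refining* if $\delta\to0$, $h\to0$, $K\to\infty$, and the levels stay in a fixed bounded interval. Such sequences exist for every $f$ and $q$, by uniform continuity. They are obtained from any enclosures whose widths tend to zero uniformly with the size of $Y$.

The next lemma shows that the recursion eventually competes with every valid transformation.

**Lemma 3** *Let $w_k$ be the weights produced by a refining sequence. For every smooth admissible weight $v$, every $\theta\in(0,1)$ and every bounded interval $T$, we have $w_k\ge\theta v$ on $T$ for all large $k$. In particular, $\liminf_kw_k\ge w^*$.*

*Proof* Enlarge $T$ to a compact interval containing all the levels. Choose $\theta'\in(\theta,1)$ and put $u=\theta'v$. Then

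$$u(f)H+u'(f)gg^T+A\succeq(1-\theta')A\quad\text{on }X, \tag{8}$$

and the right-hand side is uniformly positive definite.

Suppose that $F_Y$ meets $[t_j,t_{j+1}]$, and take $x\in Y$. Every point of this interval is within $\delta+h$ of $f(x)$. Put $s=(u(t_{j+1})-u(t_j))/h$. By uniform continuity of $u$ and $u'$ on $T$,

$$u(t_j)=u(f(x))+o(1),\quad u(t_{j+1})=u(f(x))+o(1),\quad s=u'(f(x))+o(1),$$

uniformly in $j$, $Y$ and $x$. The matrices (6) for $(u(t_j),s)$ and $(u(t_{j+1}),s)$ therefore differ by $o(1)$ from the left-hand side of (8). For large $k$, both pairs belong to $C_j$ for every $j$, and also $K\ge\max_Tu$.

For such $k$ we have $a_n\ge u(t_n)$. If $a_{j+1}\ge u(t_{j+1})$, then $(u(t_j),u(t_{j+1}))$ is feasible in (7), so $a_j\ge u(t_j)$. By induction and Lemma 2,

$$w_k\ge\min\big(u(t_j),u(t_{j+1})\big)\quad\text{on }(t_j,t_{j+1}].$$

For small $h$ the right-hand side is at least $\theta v$ on this interval, because $v$ is uniformly continuous and bounded away from zero on $T$. On the rest of $T$ we have $w_k=K\ge\theta v$. □

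## 4 Relaxation of the transformed function

### 4.1 Pointwise optimality and convergence

**Theorem 2** *Let $f$ be a non-constant $C^2$ function on a box $X$, and let $q$ be a strict perturbation, for example $q_\alpha$ with all $\alpha_i>0$.*

1. *$U^*$ is the pointwise supremum of the transformed underestimators over all transformations that are valid with $q$. It is lower semicontinuous and quasiconvex, and $m\le U^*\le f$. In particular, $\min_XU^*=m$.*
2. *The infimum of their separation distances is $d^*=\max_X(f-U^*)$.*
3. *For any data set, let $w$ be the output of the recursion and $\varphi$ a primitive of $w$. Then $\varphi\circ f-q$ is convex on $X$, and*
$$f-q/c\le U[w]\le U^*.$$
4. *Along any refining sequence, $U[w_k]\to U^*$ pointwise, and*
$$\min_XU[w_k]\to m,\qquad\max_X(f-U[w_k])\to d^*.$$

*Proof* Let $\bar U=\sup_vU[v]$, where $v$ ranges over the smooth admissible weights. Since $v\le w^*$, we have $\bar U\le U^*$. By Lemmas 1 and 2, every output $w$ of the recursion gives a convex function $\varphi\circ f-q$, and

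$$f-q/c=U[c]\le U[w]\le\bar U.$$

This proves (3).

Take a refining sequence and let $s<U^*(x)$. By Lemma 3, Fatou's lemma and Eq. (3),

$$\liminf_k\int_s^{f(x)}w_k\ge\int_s^{f(x)}w^*>q(x).$$

Thus $U[w_k](x)>s$ for large $k$. Consequently

$$U^*\le\liminf_kU[w_k]\le\limsup_kU[w_k]\le\bar U\le U^*.$$

This proves pointwise convergence and $U^*=\bar U$. A supremum of continuous quasiconvex functions is lower semicontinuous and quasiconvex. Since $w^*=\infty$ below $m$, we also have $U^*\ge m$. This proves (1).

We next show that, for every continuous function $\psi$ on $X$,

$$\max_X(\psi-U[w_k])\to e:=\max_X(\psi-U^*). \tag{9}$$

The maximum $e$ is attained by semicontinuity, and the left-hand side is at least $e$. Fix $\epsilon>0$. The relatively open sets $\{\psi-U[v]<e+\epsilon\}$ cover $X$. Finitely many of them suffice, corresponding to $v_1,\dots,v_p$.

If $\varphi_i$ is a primitive of $v_i$, then $U[\theta v_i]=\varphi_i^{-1}\circ(\varphi_i\circ f-q/\theta)$. We can therefore choose $\theta<1$ such that $U[\theta v_i]\ge U[v_i]-\epsilon$ for all $i$. Apply Lemma 3 on an interval containing the ranges of $f$ and of all the $U[\theta v_i]$. For large $k$ it gives $U[w_k]\ge\max_iU[\theta v_i]$, and so $\psi-U[w_k]<e+2\epsilon$ on $X$. This proves (9).

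Taking $\psi=0$ and $\psi=f$ completes (4). Finally, every valid transformation has separation distance at least $d^*$, by (1). By Lemma 1, each $U[w_k]$ is a uniform limit of transformed underestimators. Together with (4), this proves (2). □

For a given strict $q$, the function $U^*$ thus dominates the untransformed underestimator and every subenergy underestimator built from a multiple of $q$, even when these use exact eigenvalues. It need not come from a single transformation, and it may be discontinuous (Example 1).

Lemma 1, Lemma 3 and Fatou's lemma also give

$$\int_s^tw^*=\sup_v\int_s^tv\qquad(s<t), \tag{10}$$

where $v$ ranges over the smooth admissible weights.

### 4.2 Conditions for arbitrary tightness

We now determine when the conclusion of [11, Theorem 8] can be achieved by some transformation. Define the *threshold*

$$t^*=\sup\Big\{t\in[m,M]:\int_m^tw^*<\infty\Big\}.$$

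It will be compared with two levels that are defined directly from $f$:

$$\tau_-=\sup\{f(x):\ x,y\in X,\ f(y)<f(x),\ g(x)^T(y-x)\ge0\},$$

$$\tau_+=\sup\{f(x):\ x\in X,\ \xi\ne0,\ g(x)^T\xi=0,\ \xi^TH(x)\xi\le0\}.$$

An empty supremum is taken to be $m$. By definition, $\tau_-=m$ exactly when $f$ is pseudoconvex on $X$. Related levels, above which truncations of a function become convex or quasiconvex, are studied by Pintea [15].

**Theorem 3** *The threshold $t^*$ is the same for all strict perturbations, and has the following properties.*

1. *If $f(x)>t^*$, then $U^*(x)=f(x)$. If $m<f(x)<t^*$ and $q(x)>0$, then $U^*(x)<f(x)$. Moreover, $d^*\le t^*-m$.*
2. *There are valid pairs $(\varphi,q_\alpha)$ with arbitrarily small separation distance, where both $\varphi$ and $\alpha\ge0$ may vary, if and only if $t^*=m$.*
3. *$\tau_-\le t^*\le\tau_+$.*

*Proof* For two strict perturbations, compactness gives $\kappa>0$ with $A_2\succeq\kappa A_1$ and $A_1\succeq\kappa A_2$. If $v$ is admissible for one of them, then $\kappa v$ is admissible for the other. Their optimal weights are therefore within constant factors of each other, and their thresholds agree.

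Let $v$ be a smooth admissible weight. The gradient inequality for the convex function $L$, together with Taylor's formula for $q$, gives

$$\int_{f(y)}^{f(x)}v\le v(f(x))\,g(x)^T(x-y)+C_q,\qquad C_q=\tfrac12D^2\max_X\|A\|. \tag{11}$$

(1) Take $y$ to be a minimizer and $f(x)=t\in(t^*,M]$. By (10) and (11),

$$\infty=\int_m^tw^*\le w^*(t)\,GD+C_q.$$

Hence

$$w^*=\infty\quad\text{on }(t^*,M], \tag{12}$$

and $U^*=f$ wherever $f>t^*$. At all other points, $f-U^*\le t^*-m$. If $m<f(x)<t^*$, then $\int_s^{f(x)}w^*\to0$ as $s\uparrow f(x)$. When $q(x)>0$, this implies $U^*(x)<f(x)$.

(2) Take $q=q_{(1,\dots,1)}$. If $t^*=m$, then $d^*=0$ and Theorem 2 applies.

Suppose that $t^*>m$. Fix an interior point $x$ with $m<f(x)<t^*$, and put

$$\gamma=\min_i(x_i-x_i^L)(x_i^U-x_i)>0.$$

Choose $\epsilon>0$ such that $\int_{f(x)-\epsilon}^{f(x)}w^*<\gamma$.

Let $(\varphi,q_\alpha)$ be any valid pair. We have $\alpha\ne0$, since otherwise every positive multiple of $\varphi'$ would be admissible and $w^*$ would be infinite everywhere. Rescale the pair so that $\max_i\alpha_i=1$. Then $\varphi'$ is admissible for $q$, so

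$$\int_{U(x)}^{f(x)}w^*\ge\int_{U(x)}^{f(x)}\varphi'=q_\alpha(x)\ge\gamma.$$

Thus $f(x)-U(x)>\epsilon$, and $\epsilon$ does not depend on the pair.

(3) Let $x,y$ be as in the definition of $\tau_-$. By (10) and (11), $\int_{f(y)}^{f(x)}w^*\le C_q$. In view of (12), this forces $f(x)\le t^*$.

For the upper bound, we may assume $\tau_+<M$. Let $\tau\in(\tau_+,M)$. We use the standard compactness argument of Finsler's lemma. The set of pairs $(x,\xi)$ with $x\in X$, $f(x)\ge\tau$, $\|\xi\|=1$ and $\xi^TH(x)\xi\le0$ is compact, and $g(x)^T\xi$ does not vanish on it. Hence there is a $\nu\ge0$ such that $H+\nu gg^T\succeq0$ on $\{f\ge\tau\}$.

The $C^1$ function $u(t)=e^{\nu t}(t-\tau)_+^2$ vanishes for $t\le\tau$ and satisfies $u'\ge\nu u$. Therefore $u(f)H+u'(f)gg^T\succeq0$ on all of $X$. If $c$ is an admissible constant, then $c+Ru$ is admissible for every $R>0$. It follows that $w^*=\infty$ above $\tau$, so $t^*\le\tau$. Letting $\tau\downarrow\tau_+$ completes the proof. □

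**Corollary 1** *Arbitrary tightness, in the sense of Theorem 3(2), requires $f$ to be pseudoconvex. It holds if $H(x)$ is positive definite on $g(x)^\perp$ whenever $f(x)>m$. For $N=1$, the threshold is the largest stationary value of $f$ on $X$, or $m$ if there is none. In that case, arbitrary tightness holds exactly when every stationary point is a global minimizer on $X$.*

*Proof* The first two assertions follow from Theorem 3. For $N=1$, let $\sigma$ be the stated value. The conditions $g\xi=0$ and $\xi\ne0$ force $g=0$, so $\tau_+\le\sigma$. If $\sigma>m$, taking $y$ to be a minimizer shows that $\tau_-\ge\sigma$. Hence $t^*=\sigma$. □

Pseudoconvexity is not sufficient when $N=2$ (Example 3).

### 4.3 A closed-form transformation

Kazazakis and Adjiman [11, Sect. 4.2] point out a circularity in their method. To benefit from flattening, interval arithmetic must first establish a lower bound on $f$ that would already fathom the box. The following weight avoids this requirement. Its hypotheses can be verified by bounding $f$ from below only on the sub-boxes with the worst curvature.

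**Theorem 4** *Let $0\le\lambda_0<\lambda_1$, $\Gamma>0$ and $\tau\in\mathbb R$. Suppose that $H\succeq-\lambda_1I$ on $X$, and that*

$$H(x)\succeq-\lambda_0I,\quad\|g(x)\|\le\Gamma\qquad\text{whenever }f(x)\le\tau.$$

*Put $p=q_{(1,\dots,1)}$ and $q=\lambda_1p/2$, and let $L_0=f-q$ be the classical underestimator. Define*

$$w(t)=1+\frac{\lambda_1-\lambda_0}{\Gamma^2}\int_0^{(\tau-t)_+}e^{-\lambda_0s/\Gamma^2}\,ds.$$

*Then $U=U[w]$ is convex and $L_0\le U\le f$. If $\min L_0<\min(m,\tau)$, then $\min U>\min L_0$. If $\lambda_0=0$, then, regardless of $\lambda_1$,*

$$U(x)\ge\tau-\sqrt{(\tau-f(x))_+^2+\Gamma^2p(x)}. \tag{13}$$

*Proof* Here $A=\lambda_1I$. On the piece $t\ge\tau$ we have $w=1$, and (2) holds. On the piece $t\le\tau$ we have $w'<0$ and $\Gamma^2w'=\lambda_0w-\lambda_1$, so

$$wH+w'gg^T+A\succeq(-\lambda_0w+\Gamma^2w'+\lambda_1)I=0.$$

Thus $w$ is admissible. Its primitive is concave, so $U$ is convex by Lemma 1.

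Since $w\ge1$, we have $U\ge L_0$. Since $w>1$ below $\tau$, the inequality is strict wherever $q(x)>0$ and $L_0(x)<\tau$. At every other point, $U(x)\ge\min(m,\tau)$. If $\min L_0<\min(m,\tau)$, the continuous function $U$ therefore exceeds $\min L_0$ everywhere on $X$.

If $\lambda_0=0$, then $w(t)\ge\lambda_1(\tau-t)_+/\Gamma^2$. Hence

$$\frac{\lambda_1}2p=\int_U^fw\ge\frac{\lambda_1}{2\Gamma^2}\Big[(\tau-U)_+^2-(\tau-f)_+^2\Big],$$

which gives (13). □

The improvement holds even when $-\lambda_1$ is the exact smallest eigenvalue of $H$ over $X$.

## 5 Illustrative examples

**Example 1** Let $f(x)=(x^2-1)^2$ on $[-2,2]$, and let $q=4-x^2$. Corollary 1 gives $t^*=1$.

For any smooth admissible $v$ and $0<x<1$, convexity of $L$ gives

$$0=L'(0)\le L'(x)=-4x\sqrt{f(x)}\,v(f(x))+2x.$$

Hence $w^*(t)\le1/(2\sqrt t)$ on $(0,1)$, and $\int_0^1w^*\le1$. Since $q\ge2$ on $\{f\le1\}$, we obtain

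$$U^*(x)=\begin{cases}0,&|x|\le\sqrt2,\\ f(x),&|x|>\sqrt2.\end{cases}$$

Table 1 compares the three constructions. Every quasiconvex underestimator is at most $0$ at $x=0$, where $f=1$. Thus none has a smaller separation distance than $U^*$.

**Table 1** Underestimation of $(x^2-1)^2$ on $[-2,2]$

| Underestimator | Lower bound | Separation distance |
|---|---|---|
| Classical αBB with exact $\alpha=2$ | $-7$ | $8$ |
| Exact subenergy with $f^*<0$, limit as $\mu\to\infty$ | $0$ | $9$ |
| $U^*$, limit of the recursion | $0$ | $1$ |

**Example 2** The running example of [11] is $f(x)=\sin5x+x^2+2$ on $[-2,-1]$. Its stationary points are a minimum near $-1.447$ and a local maximum near $-1.027$. Thus $m\approx3.28$ and $t^*\approx3.97$, while $M=f(-2)\approx6.54$.

The separation distance of exact classical αBB is about $2.75$, and that of the subenergy underestimator tends to about $3.26$. By Theorem 3, $d^*\le t^*-m\approx0.69$.

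**Example 3** The function $f(x)=x_1/x_2$ is pseudoconvex on $[1,2]^2$. Take $A=2I$ and $t=f(x)\in[\frac12,2]$. For a smooth admissible $v$, the quadratic form in (2) has, in the basis $(1,0),(t,1)$, the matrix

$$\begin{pmatrix}v'/x_2^2+2&2t-v/x_2^2\\2t-v/x_2^2&2(1+t^2)\end{pmatrix}.$$

If $v(t)\ge64$, then $v/x_2^2-2t\ge v/8$. Non-negativity of the determinant then gives

$$v'/x_2^2\ge v^2/640-2\ge v^2/1280.$$

So $v$ stays at least $64$ on $[t,2]$, and $(1/v)'\le-1/1280$ there. Since $1/v(2)>0$, we obtain $v(t)\le1280/(2-t)$ for $t<2$. This bound also holds when $v(t)<64$.

Therefore $t^*=2>m$, and no choice of transformation and $\alpha$ is arbitrarily tight.

**Example 4** Let $f(x)=x^2-\sqrt{x^2+10^{-6}}$ on $[-1,1]$. The exact curvature bound is $\lambda_1=998$, and the classical lower bound is $-499.001$.

On $|x|\le0.01$ we have $f>-0.02$. On $|x|\ge0.01$ we have $f''\ge0$ and $|f'|\le2$. Theorem 4 applies with $\tau=-0.02$, $\lambda_0=0$ and $\Gamma=2$. No lower bound on $f$ near its minimizers is needed to construct the relaxation. To estimate its quality, we insert $f\ge-0.251$ and $p\le1$ in (13), which gives $\min U\ge-2.04$.

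## 6 Conclusions

With exact eigenvalues, the μ-subenergy transformation gives asymptotically exact lower bounds on sub-optimal boxes, but it does not give arbitrarily tight underestimators of non-convex functions. For each fixed strict perturbation, the limit of what increasing $C^2$ transformations can achieve is the function $U^*$ of Theorem 2. It has the exact minimum on every box, coincides with $f$ above the threshold $t^*$, and is approached by rigorous relaxations calculated from convergent enclosures. Transformed αBB underestimators can be arbitrarily tight precisely when $t^*=\min_Xf$.

These results are theoretical, and we have not implemented the recursion. Whether its tighter bounds repay the cost of the enclosures within a branch-and-bound solver remains to be tested.
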